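# A Direct Proof of the Variational Dual Form of Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport (EOT) with quadratic cost can be solved by maximizing a simulation-free objective over a potential and a log-normalizer. This is the main theorem of Dyachenko et al. (2026). The existing routes to it either invoke a convex duality theorem or first construct optimal potentials. We give a short proof that does neither. We take a maximizing sequence of the objective and compare it with its midpoints, translates and multiples. The three comparisons show that the associated measures converge, that the limit is a transport plan, and that the plan is optimal. Only basic integration theory is used. The argument applies directly to a space of bounded neural networks, so the approximation theorem of Dyachenko et al. becomes a special case. We also shorten the proof of their estimation bound and remove its term in the number of noise samples.

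## 1. Introduction

Variational Entropic Optimal Transport (VarEOT), due to Dyachenko et al. (2026), learns an entropic transport plan without sampling from the model during training. It rests on their Theorem 3.2: the supremum of the training objective is the EOT value, and a maximizer yields the EOT plan. Their derivation starts from the weak dual form of EOT, which already contains the difficult inequality. That form comes from Mokrov et al. (2024), who obtain it from the duality theory of weak optimal transport.

In this paper we prove the theorem from the definitions. Our **main contributions** are:

1. **Elementary proof of the variational dual form** (§3.1). We use no separation or minimax theorem, no compactness, and no construction of optimal potentials. The marginals need no support or moment assumption.
2. **Approximation as a special case** (§3.2). The proof works over any vector space of bounded functions that contains the constants and determines measures. Bounded shallow networks provide such a space.
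3. **Shorter estimation bound** (§3.2). We obtain the rate $N^{-1/2}+M^{-1/2}$ for every number $K\ge1$ of noise samples, in place of $N^{-1/2}+M^{-1/2}+K^{-1/2}$.

Statements 3.2–3.6 carry the same numbers as their counterparts in Dyachenko et al. (2026). The whole proof of the main theorem is in Appendices A.1 and A.2.

## 2. Background

We fix the notation for EOT in §2.1 and the sampling model in §2.2. In §2.3 we describe what the existing proofs require.

### 2.1. Entropic Optimal Transport and its objectives

Let $p_0,p_1$ be absolutely continuous probability measures on $\mathbb R^D$, identified with their densities, and let $\Pi(p_0,p_1)$ be the set of their couplings. Fix $\varepsilon>0$ and put $c=\frac D2\log(2\pi\varepsilon)$. Let $R$ be the law of $(x_0,x_0+\sqrt\varepsilon z)$, where $x_0\sim p_0$ and $z\sim\mathcal N(0,I)$ are independent. Its density is
$$R(x_0,x_1)=p_0(x_0)\exp\Big(-c-\frac{\|x_0-x_1\|^2}{2\varepsilon}\Big).$$

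EOT minimizes the transport cost minus $\varepsilon$ times the conditional entropy. We write both terms under one integral, which avoids $\infty-\infty$:
$$
\begin{aligned}
\mathrm{EOT}_\varepsilon(p_0,p_1)&=\inf_{\pi\in\Pi(p_0,p_1)}\int\Big[\tfrac12\|x_0-x_1\|^2+\varepsilon\log\pi(x_1|x_0)\Big]d\pi\\
&=\varepsilon\inf_{\pi\in\Pi(p_0,p_1)}\mathrm{KL}(\pi\|R)-\varepsilon c.
\end{aligned}\tag{1}
$$
Plans without a density have value $+\infty$. The divergence $\mathrm{KL}$ is recalled in Definition A.1.

**Weak dual objective.** A *potential* is a Borel function $f:\mathbb R^D\to[-\infty,\infty)$ in $L_1(p_1)$. Its partition function and log-normalizer are
$$Z(f,x_0)=\int \exp\Big(\frac{f(x_1)-\frac12\|x_0-x_1\|^2}{\varepsilon}\Big)dx_1\in(0,\infty],\qquad \xi_f=\log Z(f,\cdot)-c.$$
The weak dual objective is
$$\mathcal L(f)=\mathbb E_{p_1}f-\varepsilon\,\mathbb E_{p_0}\log Z(f,\cdot),\tag{2}$$
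read as $-\infty$ if the positive part $\xi_f^+$ is not $p_0$-integrable.

**Variational objective.** For a potential $f$ and $\xi\in L_1(p_0)$, the VarEOT objective is
$$\mathcal L(f,\xi)=\varepsilon(1-c)+\mathbb E_{p_1}f-\varepsilon\,\mathbb E_{p_0}\xi-\varepsilon\,\mathbb E_{x_0,z}\exp\Big(\frac{f(x_0+\sqrt\varepsilon z)}{\varepsilon}-\xi(x_0)\Big).\tag{3}$$
The associated non-negative measures are
$$\pi^{f,\xi}=e^{f(x_1)/\varepsilon-\xi(x_0)}R,\qquad \pi^f=\pi^{f,\xi_f},$$
with $e^{-\infty}=0$. Dyachenko et al. also require $f=-\infty$ off the support of $p_1$. Redefining $f$ in this way can only increase (2) and (3), so the requirement changes neither supremum.

### 2.2. Learning setup

The data are independent samples $x_0^1,\dots,x_0^N\sim p_0$ and $x_1^1,\dots,x_1^M\sim p_1$, together with independent noise $z_{i,k}\sim\mathcal N(0,I)$ for $i\le N$, $k\le K$. The empirical objective is
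$$\widehat{\mathcal L}(f,\xi)=\varepsilon(1-c)+\frac1M\sum_{j}f(x_1^j)-\frac{\varepsilon}{NK}\sum_{i,k}\Big[\xi(x_0^i)+\exp\Big(\frac{f(x_0^i+\sqrt\varepsilon z_{i,k})}{\varepsilon}-\xi(x_0^i)\Big)\Big].\tag{4}$$

As in Dyachenko et al. (2026), a *network class* consists of feedforward networks of fixed depth and width, with uniformly bounded weights and biases, and with output clipped to a fixed bounded interval. The activation $\sigma$ is Lipschitz and not a polynomial, and $\sigma(0)=0$. Throughout, $\mathcal F$ and $\Xi$ denote network classes.

### 2.3. Existing Proofs of Duality

The easy half of duality says that (2) and (3) never exceed (1). The known proofs differ in how they close the gap.

**Via weak optimal transport.** Dyachenko et al. (2026) show that maximizing (3) over $\xi$ gives (2), and cite Mokrov et al. (2024) for the rest. That paper works on compact spaces and applies the duality theorem of Gozlan et al. (2017) for general transport costs.

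**Via convex analysis.** After a change of variables, (3) is a dual of the static Schrödinger problem with reference measure $R$. Its value can therefore be identified by infinite-dimensional convex duality; see Léonard (2014) and, on compact domains, Clason et al. (2021).

**Via optimal potentials.** Nutz (2022) first proves that the optimal density factorizes and then deduces duality. Di Marino and Gerolin (2020) construct a dual maximizer for bounded costs using a priori estimates and compactness. Brannan and Gerolin (2027) treat integrable costs using localization and weak compactness.

**Summary.** Each route needs an abstract duality theorem or an existence theorem for potentials. We avoid both by passing to the limit in the measures $\pi^{f,\xi}$, whether or not $f$ and $\xi$ converge.

## 3. Variational Duality from a Maximizing Sequence

We state the main theorem and explain its mechanism in §3.1. The learning guarantees follow in §3.2. Appendix A contains the proofs.

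### 3.1. Variational Dual Formulation

Put $u(x_0,x_1)=f(x_1)/\varepsilon-\xi(x_0)$ and $Q=p_0\otimes p_1$. Then $\pi^{f,\xi}=e^uR$ and
$$\mathcal L(f,\xi)=\varepsilon J(u)-\varepsilon c,\qquad\text{where}\quad J(u)=1+\int u\,dQ-\int e^u\,dR.\tag{5}$$
The following proposition contains the difficult half of duality.

**Proposition 3.1 (Limit of a maximizing sequence).** *Let $Q,R$ be probability measures on a measurable space, and let $U$ be a vector space of bounded measurable functions containing the constants. Suppose that $S=\sup_UJ$ is finite, and let $u_n\in U$ satisfy $J(u_n)\to S$. Then $e^{u_n}$ converges in $L_1(R)$ to a probability density $\rho$, and*
$$\int v\rho\,dR=\int v\,dQ\quad\text{for all }v\in U,\qquad\qquad\int\rho\log\rho\,dR\le S.$$

The proof applies the inequality $J\le S$ three times. At $(u_n+u_m)/2$ it gives convergence, at $u_n+tv$ it gives the constraints, and at $su_n$ it gives the entropy bound.

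Call $V$ a *determining space* if it is a vector space of bounded Borel functions on $\mathbb R^D$, it contains the constants, and any two probability measures with the same integrals on $V$ are equal. The space of all bounded Borel functions is an example, and it suffices for the original theorem.

**Theorem 3.2 (Variational dual form).** *For every determining space $V$,*
$$\mathrm{EOT}_\varepsilon(p_0,p_1)=\sup_f\mathcal L(f)=\sup_{f,\xi}\mathcal L(f,\xi)=\sup_{f,\xi\in V}\mathcal L(f,\xi).\tag{6}$$
*If this common value $\mathcal L^*$ is finite, then (1) has a unique minimizer $\pi^*$. In that case, whenever $f^*$ maximizes (2) or $(f^*,\xi^*)$ maximizes (3),*
$$\pi^*(x_1|x_0)=\frac{(2\pi\varepsilon)^{-D/2}}{\exp\xi_{f^*}(x_0)}\exp\Big(\frac{f^*(x_1)-\frac12\|x_0-x_1\|^2}{\varepsilon}\Big).\tag{7}$$
*For a maximizing pair, $\xi^*=\xi_{f^*}$ holds $p_0$-a.e.*

The same computation identifies the optimality gap.

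**Theorem 3.3 (Optimality gap).** *If $\mathcal L^*<\infty$, then for every potential $f$ and every $\xi\in L_1(p_0)$,*
$$\varepsilon\,\mathrm{KL}(\pi^*\|\pi^f)\le\varepsilon\,\mathrm{KL}(\pi^*\|\pi^{f,\xi})=\mathcal L^*-\mathcal L(f,\xi).$$

Dyachenko et al. take the finiteness of $\mathcal L^*$ and the existence of $f^*$ as given. Our proofs do not need $f^*$ to exist. For completeness, Appendix B shows that it exists when $\mathcal L^*$ and the second moments are finite, and that it can fail to exist without a moment assumption.

### 3.2. Finite Sample Learning Guarantees

Define the estimation error as
$$\Delta=\sup_{f\in\mathcal F,\,\xi\in\Xi}\big|\mathcal L(f,\xi)-\widehat{\mathcal L}(f,\xi)\big|.$$
Theorem 3.3 gives the usual decomposition.

**Proposition 3.4.** *If $\mathcal L^*<\infty$ and $(\hat f,\hat\xi)$ maximizes $\widehat{\mathcal L}$ over $\mathcal F\times\Xi$, then*
$$\varepsilon\,\mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\hat f})\le 2\,\mathbb E\Delta+\Big(\mathcal L^*-\sup_{\mathcal F\times\Xi}\mathcal L\Big).$$

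To bound the first term, fix the noise index $k$. The $N$ pairs $(x_0^i,x_0^i+\sqrt\varepsilon z_{i,k})$ are an i.i.d. sample from $R$, and the bracket in (4) is itself a network evaluated on these pairs. The noise therefore needs no separate treatment.

**Theorem 3.5 (Estimation error).** *If $p_0,p_1$ have finite second moments, then for all $N,M,K\ge1$,*
$$\mathbb E\Delta\le C\big(N^{-1/2}+M^{-1/2}\big).$$
*The constant $C$ depends only on $\varepsilon$, $D$, the parameters of $\mathcal F$ and $\Xi$, and an upper bound on the second moments.*

The original theorem assumes compact supports and has an additional term $O(K^{-1/2})$. The size of a support enters its proof through the radius $\max\|x\|$, whose square bounds the second moment.

For the second term, observe that a difference $\sigma(\cdot+h)-\sigma(\cdot)$ is bounded. Networks built from such differences form a determining space, so (6) applies to them directly.

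**Theorem 3.6 (Approximation error).** *If $\mathcal L^*<\infty$, then for every $\delta>0$ there are network classes $\mathcal F,\Xi$ with*
$$\mathcal L^*-\sup_{\mathcal F\times\Xi}\mathcal L<\delta.$$

Compact supports are not needed here. Finiteness of $\mathcal L^*$ is necessary, because $\mathcal L$ is bounded on clipped classes.

**Summary.** Table 1 compares the ingredients of the two sets of proofs.

| Result | Dyachenko et al. (2026) | This paper |
|---|---|---|
| Theorem 3.2 | Weak transport duality, by citation | Completeness of $L_2$ and Fatou's lemma |
| Theorem 3.3 | An optimal potential and its formula for $\pi^*$ | One pointwise identity |
| Theorem 3.5 | Four error terms, symmetrization, vector contraction, a Gaussian $L_2$ representation, network bounds of Golowich et al. (2018) | Two error terms, symmetrization, scalar contraction |
| Theorem 3.6 | Reduction to continuous potentials, truncation, stability and tail estimates, universal approximation | Equation (6), universal approximation |

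*Table 1. Ingredients of the proofs.*

## 4. Related Work

We group earlier work by the part of the argument that it anticipates.

**Entropic duality.** The equality of primal and dual values in the Schrödinger problem is classical (§2.3). Our contribution to it is the proof. The functional $J$ is the variational bound for KL used by Nguyen et al. (2010). Identities between a dual gap and a KL divergence are standard; see Mokrov et al. (2024, Theorem 2) and Brannan and Gerolin (2027, Lemma 2.13). The elimination of $\xi$ through $e^t\ge1+t$ is the step taken by Dyachenko et al. (2026), and we repeat it with the integrability details.

**Information projections.** These are the closest antecedents of Proposition 3.1. Csiszár (1975) used a parallelogram identity to prove convergence of minimizing sequences in the primal problem, and our first step is its dual counterpart. Csiszár and Matúš (2012, §9) study generalized dual solutions, which replace missing dual maximizers, for finitely many moment constraints. Our midpoint identity is an unnormalized form of the relation between the log-partition function and the Bhattacharyya distance (Nielsen and Boltz, 2011). We are not aware of an earlier proof of entropic duality by the three comparisons of Proposition 3.1.

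**Learning theory.** Bounding Rademacher averages layer by layer goes back at least to Bartlett and Mendelson (2002). Taking differences of an activation to make it bounded is a familiar device for ReLU networks. Wang and Goldfeld (2024) prove quantitative guarantees for a different neural EOT estimator on compact supports.

## 5. Discussion

**Potential impact.** Proposition 3.1 uses no topology and no property of the Gaussian kernel, so it also applies to other reference probability measures and to more than two marginals. Theorem 3.5 shows that the estimation error of VarEOT vanishes even with one noise sample per source point.

**Limitations.** Theorem 3.6 gives no rate. The constant in Theorem 3.5 is not optimized: it can grow exponentially with the depth and with the clipping level divided by $\varepsilon$. The theorem therefore does not rule out a practical benefit from large $K$. We do not address optimization error or the error of Langevin sampling.

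## References

- Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
- Borwein, J. M. and Lewis, A. S. Decomposition of multivariate functions. *Canad. J. Math.* 44, 1992.
- Brannan, Z. and Gerolin, A. Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181, 2027.
- Clason, C., Lorenz, D. A., Mahler, H., and Wirth, B. Entropic regularization of continuous optimal transport problems. *J. Math. Anal. Appl.* 494, 2021.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
- Csiszár, I. and Matúš, F. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. arXiv:1202.0666, 2012.
- Di Marino, S. and Gerolin, A. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.* 85, 2020.
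- Dyachenko, R., Gushchin, N., Sokolov, K., Mokrov, P., Burnaev, E., and Korotin, A. Variational entropic optimal transport. *ICML*, 2026. arXiv:2602.02241.
- Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018.
- Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273, 2017.
- Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Léonard, C. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
- Mokrov, P., Korotin, A., Kolesov, A., Gushchin, N., and Burnaev, E. Energy-guided entropic neural optimal transport. *ICLR*, 2024.
- Nguyen, X., Wainwright, M. J., and Jordan, M. I. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory* 56, 2010.
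- Nielsen, F. and Boltz, S. The Burbea–Rao and Bhattacharyya centroids. *IEEE Trans. Inf. Theory* 57, 2011.
- Nutz, M. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.
- van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Wang, T. and Goldfeld, Z. Neural estimation of entropic optimal transport. arXiv:2405.06734, 2024.

## A. Proofs

**Definition A.1.** For non-negative measures $\mu,\nu$ with densities $a,b$ relative to a measure $\lambda$, set
$$\mathrm{KL}(\mu\|\nu)=\int \kappa(a,b)\,d\lambda,\qquad \kappa(a,b)=a\log\frac ab-a+b.$$
Here $\kappa(0,b)=b$, and $\kappa(a,0)=\infty$ for $a>0$. The function $\kappa$ is non-negative and vanishes only when $a=b$.

### A.1. Proof of Proposition 3.1

**Midpoints.** The linear terms of $J$ cancel in a midpoint difference, so
$$\int\big(e^{u_n/2}-e^{u_m/2}\big)^2dR=2J\Big(\frac{u_n+u_m}2\Big)-J(u_n)-J(u_m)\le 2S-J(u_n)-J(u_m).$$
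Thus $e^{u_n/2}$ is Cauchy in $L_2(R)$. Let $\rho$ be the square of its limit. By Cauchy–Schwarz, $e^{u_n}\to\rho$ in $L_1(R)$.

**Translates.** For $v\in U$ and $t\in\mathbb R$,
$$t\int v\,dQ-\int(e^{tv}-1)e^{u_n}dR=J(u_n+tv)-J(u_n)\le S-J(u_n).$$
Since $v$ is bounded, letting $n\to\infty$ gives
$$t\int v\,dQ\le\int(e^{tv}-1)\rho\,dR\qquad\text{for all }t\in\mathbb R.$$
The two sides agree at $t=0$, so their derivatives agree there: $\int v\,dQ=\int v\rho\,dR$. Taking $v=1$ gives $\int\rho\,dR=1$. Consequently,
$$\int u_n\,dQ=J(u_n)-1+\int e^{u_n}dR\to S.$$

**Multiples.** Fix $0<s<1$. The inequality $|a^s-b^s|\le|a-b|^s$ and Jensen's inequality give $e^{su_n}\to\rho^s$ in $L_1(R)$. In the limit, $J(su_n)\le S$ becomes $1+sS-\int\rho^s dR\le S$, that is,
$$\int\frac{\rho-\rho^s}{1-s}\,dR\le S.$$
The integrand is at least $-1$, because $\rho^s\le s\rho+1-s$. It tends to $\rho\log\rho$ as $s\uparrow1$. Fatou's lemma gives $\int\rho\log\rho\,dR\le S$. ∎

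### A.2. Proof of Theorem 3.2

**The easy inequality.** Let $u=f(x_1)/\varepsilon-\xi(x_0)$, where $f$ is a potential and $\xi\in L_1(p_0)$. Let $\pi=aR$ be a coupling with $\mathrm{KL}(\pi\|R)<\infty$. Since $\pi$ and $Q$ have the same marginals, $u\in L_1(\pi)$ and $\int u\,d\pi=\int u\,dQ$. With $0\cdot\infty=0$, we have $R$-a.e.
$$\kappa(a,e^u)=\kappa(a,1)-1-au+e^u.$$
Integrating gives
$$\mathrm{KL}(\pi\|e^uR)=\mathrm{KL}(\pi\|R)-J(u).\tag{8}$$
Hence $J(u)\le\mathrm{KL}(\pi\|R)$. This inequality is trivial for couplings of infinite divergence.

**Closing the gap.** Let $U=\{f(x_1)/\varepsilon-\xi(x_0):f,\xi\in V\}$ and $S=\sup_UJ$. We have shown that
$$S\le\sup_{f,\xi}J(u)\le\inf_{\pi\in\Pi(p_0,p_1)}\mathrm{KL}(\pi\|R).\tag{9}$$
If $S=\infty$, equality holds throughout. Otherwise, let $\pi^*=\rho R$ be given by Proposition 3.1. Its marginals have the same integrals on $V$ as $p_0$ and $p_1$, so it is a coupling. It also satisfies $\mathrm{KL}(\pi^*\|R)\le S$. Hence equality holds in (9) and $\pi^*$ is a minimizer. It is unique by strict convexity of $a\mapsto a\log a$. In view of (1) and (5), this proves (6) except for the term $\sup_f\mathcal L(f)$.

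**Eliminating $\xi$.** Integrating out $z$ in (3) gives
$$\mathcal L(f,\xi)=\mathbb E_{p_1}f-\varepsilon c-\varepsilon\,\mathbb E_{p_0}\big[\xi-1+e^{\xi_f-\xi}\big].$$
The bracket is at least $\xi_f$, so $\mathcal L(f,\xi)\le\mathcal L(f)$. If $\mathcal L(f)>-\infty$, then $\xi=\max(\xi_f,-n)$ is integrable and makes the bracket at most $\xi$. Letting $n\to\infty$ and using monotone convergence, we obtain
$$\sup_\xi\mathcal L(f,\xi)=\mathcal L(f).\tag{10}$$
This completes (6). Moreover, if $\mathcal L(f)$ is finite, then $\xi_f\in L_1(p_0)$ and $\mathcal L(f)=\mathcal L(f,\xi_f)$.

**Recovering the plan.** Suppose that $\mathcal L^*<\infty$. If $(f^*,\xi^*)$ maximizes (3), then (8) with $\pi=\pi^*$ gives $\mathrm{KL}(\pi^*\|\pi^{f^*,\xi^*})=0$. Thus $\pi^*=\pi^{f^*,\xi^*}$. Comparing first marginals gives $e^{\xi_{f^*}-\xi^*}=1$ $p_0$-a.e., and (7) follows. If $f^*$ maximizes (2), apply this to the maximizing pair $(f^*,\xi_{f^*})$. ∎

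### A.3. Proof of Theorem 3.3

The equality is (8) with $\pi=\pi^*$, multiplied by $\varepsilon$. The inequality is trivial if $\mathcal L(f,\xi)=-\infty$. Otherwise $\mathcal L(f)$ is finite by (6) and (10), so $\mathcal L(f,\xi_f)=\mathcal L(f)\ge\mathcal L(f,\xi)$. Applying the equality to $(f,\xi_f)$ finishes the proof. ∎

### A.4. Proof of Proposition 3.4

For every $(f,\xi)\in\mathcal F\times\Xi$,
$$\mathcal L(\hat f,\hat\xi)\ge\widehat{\mathcal L}(\hat f,\hat\xi)-\Delta\ge\widehat{\mathcal L}(f,\xi)-\Delta\ge\mathcal L(f,\xi)-2\Delta.$$
Take the supremum over $(f,\xi)$, apply Theorem 3.3 to $(\hat f,\hat\xi)$, and take expectations. ∎

### A.5. Proof of Theorem 3.5

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $\widehat P$. Let $s_1,\dots,s_n$ be independent uniform signs, independent of the sample. For a pointwise bounded class $\mathcal H\subset L_1(P)$, put
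$$r_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1{\sqrt n}\sum_{i}s_ih(X_i)\Big|.$$
Our classes depend continuously on finitely many parameters, so all suprema are measurable. We use two textbook inequalities.

- *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1): $\mathbb E\sup_{h\in\mathcal H}|\int h\,d(P-\widehat P)|\le2r_n(\mathcal H)/\sqrt n$.
- *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12): if $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $\varphi(0)=0$, then $r_n(\varphi\circ\mathcal H)\le2L\,r_n(\mathcal H)$.

Cauchy–Schwarz, the triangle inequality, and contraction applied to $\varphi-\varphi(0)$ give, respectively,
$$
\begin{aligned}
r_n(\{h\})&\le\|h\|_{L_2(P)},\\
r_n\Big(\Big\{\sum_jw_jh_j:|w_j|\le B,\ h_j\in\mathcal H_j\Big\}\Big)&\le B\sum_jr_n(\mathcal H_j),\\
r_n(\varphi\circ\mathcal H)&\le2L\,r_n(\mathcal H)+|\varphi(0)|
\end{aligned}
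$$
for any $L$-Lipschitz $\varphi$. Suppose that $P$ has a finite second moment. By induction, $r_n$ is bounded uniformly in $n$ on any class built from the coordinates and the constant $1$ by finitely many bounded linear combinations and fixed Lipschitz maps. The same bound holds for its subclasses.

This applies to $\mathcal F$ with $P=p_1$, since $\sigma$ and clipping are Lipschitz. With $P=R$, it also applies to the functions
$$h_{f,\xi}(x_0,x_1)=\xi(x_0)+\exp\big(f(x_1)/\varepsilon-\xi(x_0)\big),\qquad f\in\mathcal F,\ \xi\in\Xi.$$
Indeed, $R$ has second moment $2\,\mathbb E_{p_0}\|x_0\|^2+\varepsilon D$. Clipping confines the exponent to a bounded interval, on which $\exp$ agrees with a Lipschitz function. Denote the resulting bounds on $r_n$ by $C_1$ for $\mathcal F$ and $C_0$ for $\{h_{f,\xi}\}$.

Let $\widehat R_k$ be the empirical measure of the pairs $(x_0^i,x_0^i+\sqrt\varepsilon z_{i,k})$, $i\le N$. For each fixed $k$, these pairs are i.i.d. with law $R$. By (3) and (4),
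$$\mathcal L(f,\xi)-\widehat{\mathcal L}(f,\xi)=\int f\,d(p_1-\widehat p_1)-\frac\varepsilon K\sum_{k=1}^K\int h_{f,\xi}\,d(R-\widehat R_k).$$
Apply the triangle inequality and symmetrize each term separately. This requires no independence across $k$, and gives
$$\mathbb E\Delta\le\frac{2C_1}{\sqrt M}+\frac{2\varepsilon C_0}{\sqrt N}.\qquad∎$$

### A.6. Proof of Theorem 3.6

We use the universal approximation theorem of Hornik (1991, Theorem 1). If $\tau:\mathbb R\to\mathbb R$ is continuous, bounded and non-constant, then
$$V=\operatorname{span}\{x\mapsto\tau(w^\top x+b):w\in\mathbb R^D,\ b\in\mathbb R\}$$
is dense in $L_1(\mu)$ for every finite Borel measure $\mu$ on $\mathbb R^D$.

Such a $V$ is a determining space. Taking $w=0$ gives the constants. If probability measures $p,q$ agree on $V$, then approximating indicators in $L_1(p+q)$ shows that $p=q$.

Take $\tau(t)=\sigma(t+h)-\sigma(t)$, which is continuous and bounded because $\sigma$ is Lipschitz. It is non-constant for some $h$. Otherwise $\sigma(t+h)=\sigma(t)+\sigma(h)$ for all $t,h$, and the continuous function $\sigma$ would be linear.

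By (6), there are $f,\xi\in V$ with $\mathcal L(f,\xi)>\mathcal L^*-\delta$. Both are $\sigma$-networks with one hidden layer. Both are bounded on $\mathbb R^D$, so clipping at a high enough level leaves them unchanged. They therefore belong to one-hidden-layer network classes with sufficiently large width, parameter bound and clipping level. ∎

## B. Existence of an Optimal Potential

Nothing above depends on this appendix. The Fubini argument below is the classical way to show that limits of sums remain sums; see Borwein and Lewis (1992) and Nutz (2022, §2).

**Proposition B.1.** *If $\mathcal L^*<\infty$ and $p_0,p_1$ have finite second moments, then (2) and (3) have maximizers.*

*Proof.* For probability measures $\mu\ll\nu$, the negative part of $\log(d\mu/d\nu)$ is always $\mu$-integrable. Hence $\mathrm{KL}(\mu\|\nu)<\infty$ exactly when $\log(d\mu/d\nu)\in L_1(\mu)$.

The second marginal of $R$ has a density $r\le e^{-c}$. By Jensen's inequality, passing to marginals does not increase KL, so $\mathrm{KL}(p_1\|r)\le\mathrm{KL}(\pi^*\|R)<\infty$. Since
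$$\log\frac{dQ}{dR}\le\log\frac{p_1(x_1)}{r(x_1)}+\frac{\|x_0-x_1\|^2}{2\varepsilon},$$
we get $\mathrm{KL}(Q\|R)<\infty$.

With $U$, $S$ and $\rho$ as in A.2, take a maximizing sequence $u_n\in U$ such that $e^{u_n}\to\rho$ $R$-a.e. Fatou's lemma and (8) give
$$\mathrm{KL}(Q\|\pi^*)\le\liminf_n\mathrm{KL}(Q\|e^{u_n}R)=\mathrm{KL}(Q\|R)-S<\infty.$$
Therefore $w=\log\rho=\log\frac{dQ}{dR}-\log\frac{dQ}{d\pi^*}$ belongs to $L_1(Q)$, and $u_n\to w$ $Q$-a.e.

By Fubini's theorem, there is a point $(a,b)$ such that:

- $u_n(a,b)\to w(a,b)\in\mathbb R$;
- $u_n(a,\cdot)\to w(a,\cdot)$ $p_1$-a.e., and $w(a,\cdot)\in L_1(p_1)$;
- $u_n(\cdot,b)\to w(\cdot,b)$ $p_0$-a.e., and $w(\cdot,b)\in L_1(p_0)$.

Put $f^*=\varepsilon w(a,\cdot)$ and $\xi^*=w(a,b)-w(\cdot,b)$. Passing to the limit in
$$u_n(x_0,x_1)=u_n(a,x_1)+u_n(x_0,b)-u_n(a,b)$$
gives $w=f^*(x_1)/\varepsilon-\xi^*(x_0)$ $Q$-a.e. Redefine $f^*=-\infty$ where $p_1=0$. On $\{p_1(x_1)>0\}$ the measures $Q$ and $R$ are equivalent, and both $\pi^*$ and $\pi^{f^*,\xi^*}$ vanish off this set. Thus $\pi^{f^*,\xi^*}=\pi^*$. By Theorem 3.3 the pair maximizes (3), and by (10) the potential $f^*$ maximizes (2). ∎

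**Example B.2 (No maximizer without moments).** Let $D=1$ and let $p_0$ be the Cauchy law. Let $\pi$ be the law of $(x_0,x_0+1+\sqrt\varepsilon z)$, and let $p_1$ be its second marginal. Then
$$\frac{d\pi}{dR}=\exp\Big(\frac{x_1-x_0-1/2}{\varepsilon}\Big),\qquad\mathrm{KL}(\pi\|R)=\frac1{2\varepsilon}.$$
Let $T_n$ denote clipping to $[-n,n]$, and put $u_n=(T_nx_1-T_nx_0-1/2)/\varepsilon$. Since $|T_nx_1-T_nx_0|\le|x_1-x_0|$, dominated convergence gives
$$J(u_n)=1+\int u_n\,d\pi-\int e^{u_n}dR\to\frac1{2\varepsilon}.$$
By (9), $\pi=\pi^*$. By (7), an optimal potential would equal $x_1$ plus a constant almost everywhere, and this function is not in $L_1(p_1)$. The equalities (6) and Theorem 3.3 still hold in this example.
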